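\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmed}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
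\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\begin{document}

\title{The Price of Forgetting the Order of the Iterates\\ in Strongly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On non-smooth strongly convex problems, the average of $T$ iterates of stochastic gradient descent (SGD) can have error $\Omega(\log(T)/T)$, whereas discarding the first half of them gives the optimal $\Ocal(1/T)$ rate. In the known examples the early iterates are outliers, which suggests that a median, or some other robust statistic, would work equally well. We show that none does. Every output rule which ignores the order of the iterates has worst-case error $\Omega(\log(\min\{d,T\})/T)$ in dimension $d$. This holds for nonlinear and randomized rules, even with exact subgradients and no projections. The bound is tight: it is attained by an efficient rule which peels the set of iterates from the outside in. The usual medians are polynomially worse than the average. The worst-case rate is $\Theta(T^{-3/4})$ for the geometric median, and $\Theta(T^{-1/2})$ for the coordinate-wise median.
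\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a convex function $F$ by taking $T$ steps along unbiased estimates of its subgradients. It produces $T$ points, and a separate \emph{output rule} is needed to turn them into a single predictor. The traditional rule is to take their average.

When $F$ is strongly convex, the choice of rule affects the convergence rate. The optimal rate for such problems is $\Ocal(1/T)$ \cite{HK}. Rakhlin, Shamir and Sridharan \cite{RSS} showed that on non-smooth problems the average can have error $\Omega(\log(T)/T)$. They also showed that the logarithm disappears if one averages only the last $\alpha T$ iterates, for a constant $\alpha\in(0,1)$.

Their examples have a simple statistical reading. The $t$-th iterate lies at distance about $1/t$ from the optimum, mostly on one side of it. The early iterates are thus outliers, and they drag the mean towards them. Suffix averaging removes them by their time stamps. The customary treatment of outliers, however, is a robust estimate of location, which needs neither time stamps nor a burn-in parameter. In one dimension this works: the median of the iterates has an $\Ocal(1/T)$ rate.

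This leaves open what the lower bound of \cite{RSS} is really about. Is the logarithm a weakness of the mean, or is it paid by any rule which treats the iterates as an unordered sample? We call such rules \emph{symmetric}. They include trimmed means, M-estimators, depth-based medians, and any outlier filter followed by averaging.

We determine the best rate of symmetric rules in every dimension $d$:
\begin{itemize}
\item We begin with the two standard multivariate medians, and show that both are polynomially worse than the average. The worst-case rate of the geometric median is $\Theta(T^{-3/4})$, and that of the coordinate-wise median is $\Theta(T^{-1/2})$.
\item Our main result is that \emph{every} symmetric rule has worst-case error $\Omega(\log(\min\{d,T\})/T)$. Thus, once $d\geq T^{\Omega(1)}$, no such rule improves on the plain average by more than a constant factor. More generally, the factor $\log(1/(1-\alpha))$ in the suffix averaging bound of \cite{RSS} cannot be removed by replacing the mean of the suffix with another symmetric statistic.
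\item We give a polynomial-time symmetric rule which matches the lower bound, including its dependence on the strong convexity parameter and on the size of the gradients.
\end{itemize}
The main lower bound comes from an explicit run of the subgradient method whose set of iterates is invariant under a rotation, although the objective is not. Most of these iterates are excellent, but no rule can tell which ones.

Among earlier results, the closest are the lower bounds for specific rules. Besides the bound for the average \cite{RSS}, Harvey et al.\ \cite{HLPR} proved an $\Omega(\log(T)/T)$ bound for the last iterate, matching the upper bound of \cite{SZ}, and extended it to convex combinations of a short suffix. Liu and Lu \cite{LL} adapted their example to get $\Omega(\log(d)/T)$ for the last iterate in dimension $d\leq T$. Recent work on the last iterate treats other step sizes and noise models \cite{KS,BCCP}. Zhu, Zhang and Xia \cite{ZZX} found the sharp constant, $\pi^2/8$, for the best point in the convex hull of the iterates. All of these arguments exhibit a point or a region where $F$ is large. That cannot give our result, because the convex hull contains a point with error $\Ocal(1/T)$. The known optimal rules \cite{RSS,LSB,SZ,ZZX} all weight the iterates according to time. Geometric medians are used to boost the confidence of independent estimates \cite{Minsker}, with guarantees stated in terms of distance rather than the value of a non-smooth objective. We are not aware of earlier bounds for the class of symmetric rules.

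\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, logarithms are natural unless a base is shown, and $(x)_+=\max\{x,0\}$. The constants in asymptotic notation are universal.

We work in the setting of \cite{RSS}. The domain $\Wcal\subseteq\reals^d$ is closed and convex and contains $\bzero$. The function $F$ is minimized over $\Wcal$ at $\bw^*$, and is $\lambda$-strongly convex, meaning that $F(\bw)-\frac{\lambda}{2}\norm{\bw}^2$ is convex. SGD starts at $\bw_1=\bzero$ and uses the standard step size:
\[
\bw_{t+1}=\Pi_{\Wcal}\left(\bw_t-\frac{1}{\lambda t}\hat{\bg}_t\right).
\]
Here $\Pi_{\Wcal}$ is the Euclidean projection. The vector $\hat{\bg}_t$ is supplied by an oracle, which may depend on the past. Its conditional expectation is a subgradient $\bg_t$ of $F$ at $\bw_t$, and $\E[\norm{\hat{\bg}_t}^2]\leq G^2$.

Our lower bounds use a small subclass of these problems. A problem is \emph{noiseless} if $\Wcal$ is a ball, $F$ is $G$-Lipschitz on $\Wcal$, the oracle deterministically returns exact subgradients of norm at most $G$, and no step leaves $\Wcal$.

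An \emph{output rule} is a possibly randomized map from $(\bw_1,\ldots,\bw_T)$ to a point $\hat{\bw}\in\Wcal$. It may depend on $\Wcal,\lambda,G$ and $T$, and its output need not lie in the convex hull of the iterates. The rule is \emph{symmetric} if the distribution of its output is unchanged when its arguments are permuted. It is \emph{$B$-symmetric} if this holds for permutations of $\bw_{B+1},\ldots,\bw_T$. Such a rule may use the first $B$ iterates in any way. For instance, $\alpha$-suffix averaging is $(1-\alpha)T$-symmetric, and a symmetric rule is $B$-symmetric for every $B$.

Rescaling and translating the variables shows that errors scale as $G^2/\lambda$. We therefore prove upper bounds for $\lambda=G=1$, and lower bounds for $\lambda=1$, $G=12$ and an arbitrary initial point. To build examples, we choose the iterates first and fit a function to them afterwards. This is the standard convex interpolation argument (see for instance \cite{THG}).

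\begin{lemma}\label{lem:fit}
Let $\bw_1,\ldots,\bw_{T+1}$ have norm at most $2$, and suppose $\bv_t=(t-1)\bw_t-t\bw_{t+1}$ has norm at most $5$ for all $t\leq T$. Let $\ell$ be a $1$-Lipschitz affine function, and let $h_t\geq\ell(\bw_t)$ be numbers such that
\begin{equation}\label{eq:fit}
\inner{\bv_t,\bw_t-\bw_s}\geq h_t-h_s\qquad\text{for all } s,t\leq T.
\end{equation}
Let $\Wcal$ be the ball of radius $5$ around $\bw_1$, and let
\[
F(\bw)=\frac12\norm{\bw}^2+\max\Big\{\ell(\bw),~\max_{t\leq T}\big(h_t+\inner{\bv_t,\bw-\bw_t}\big)\Big\}.
\]
Then $F(\bw_t)=\frac12\norm{\bw_t}^2+h_t$ for $t\leq T$. With $\hat{\bg}_t=\bw_t+\bv_t$, this is a noiseless problem with $\lambda=1$ and $G=12$, on which SGD started at $\bw_1$ produces the given points.
\end{lemma}

All proofs not given in the text appear in \appref{app:proofs}.

\section{Medians}\label{sec:medians}

Consider first $d=1$, and let $\hat w$ be a median of the iterates. By convexity, at least $T/2$ iterates satisfy $F(w_t)\geq F(\hat w)$, and at least $T/4$ of these have $t>T/4$. Hence
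\[
F(\hat w)-F(w^*)\leq\frac4T\sum_{t>T/4}\big(F(w_t)-F(w^*)\big).
\]
The right side has expectation $\Ocal(G^2/\lambda T)$, by the analysis of suffix averaging (\lemref{lem:basic} in the appendix).

The most common extension to higher dimensions is the \emph{geometric median}, a minimizer of $\sum_{t=1}^T\norm{\bw-\bw_t}$ over $\bw$. It always lies in the convex hull of the iterates. Nevertheless, it does not inherit this guarantee.

\begin{theorem}\label{thm:geo}
Let $\hat{\bw}$ be a geometric median of the iterates. If $F$ is $G$-Lipschitz on $\Wcal$ and $\norm{\hat{\bg}_t}\leq G$ with probability $1$, then
\[
\E[F(\hat{\bw})-F(\bw^*)]=\Ocal\left(\frac{G^2}{\lambda T^{3/4}}\right).
\]
For all sufficiently large $T$, there is a noiseless problem in dimension $T+3$ on which the error is $\Omega(G^2/\lambda T^{3/4})$.
\end{theorem}

To see where the exponent comes from, recall that every iterate pulls on the geometric median with unit force. Suppose the first $\tau$ iterates form a cluster at height $1/\tau$ above a plane, and $F$ grows linearly with the height. The remaining iterates can travel around a circle of radius about $1/\sqrt{T}$ in this plane. Their horizontal pulls on a point of the cluster cancel, and their vertical pulls add up to about $T^{3/2}/\tau$. The cluster holds the median as long as this is less than $\tau$, which allows $\tau\approx T^{3/4}$.

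The coordinate-wise median may leave the convex hull, and it loses the benefit of strong convexity altogether.

\begin{theorem}\label{thm:coord}
Let $\hat{\bw}$ be the projection on $\Wcal$ of a coordinate-wise median of the iterates. If $F$ is $G$-Lipschitz on $\Wcal$, then $\E[F(\hat{\bw})-F(\bw^*)]=\Ocal(G^2/\lambda\sqrt{T})$. For all sufficiently large $T$, there is a noiseless problem in dimension $T+4$ on which the error is $\Omega(G^2/\lambda\sqrt{T})$.
\end{theorem}

\section{Arbitrary Symmetric Rules}\label{sec:lower}

The preceding examples exploit the definitions of particular estimators, and a better outlier detector would defeat them. Our main result applies to all symmetric rules at once.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. For all $d\geq1$, all $1\leq B\leq T$ and every $B$-symmetric rule, there is a noiseless problem in $\reals^d$ on which
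\[
\E[F(\hat{\bw})-F(\bw^*)]~\geq~ c\,\log\left(2\min\left\{d,\frac TB\right\}\right)\frac{G^2}{\lambda T}.
\]
If $B=1$, $d\geq T$ and $T$ is sufficiently large, the oracle can be taken to be a fixed function of the query point.
\end{theorem}

The proof uses an invariance argument of the kind familiar from statistical decision theory. Suppose an orthogonal map $U$ fixes the first $B$ iterates and permutes the others. Then the functions $F(U^{-j}\bw)$ all look the same to the rule, which must serve all of them with one output. So it suffices to make their average large everywhere.

The difficulty is that SGD treats early and late iterates very differently. Our example keeps the error at level $1/t$ by taking steps of length about $1/t$, and such steps are forbidden at much later times. By symmetry, each point must be usable at every stage of the run. It therefore needs neighbors at all distances, and a step towards any of them must be consistent with a subgradient. We get both properties from a fractal closed curve, all of whose triangles are acute.

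In detail, fix integers $K,m\geq1$, let $n=2^K$, and let $N$ be a positive multiple of $n^8$. Suppose that
\begin{equation}\label{eq:params}
T=t_0+mN,\qquad 6\sqrt N\leq t_0\leq\frac{T}{2N^{1/4}}.
\end{equation}
We identify $\{1,\ldots,N\}$ with the cycle $\Z_N$, and write $\delta(a,b)$ for the distance along the cycle. The following lemma is derived from Schoenberg's embedding theorem \cite{Schoenberg}.

\begin{lemma}\label{lem:ring}
There are vectors $\bx_1,\ldots,\bx_N$ which sum to $\bzero$ and span a Euclidean space $V$ of dimension less than $N$, and an orthogonal map $U$ of $V$ with $U\bx_a=\bx_{a+1}$, such that for all $a,b,u\in\Z_N$:
\begin{enumerate}
\item $T^2\norm{\bx_a-\bx_b}^2\leq\min\{\frac32\sqrt{\delta(a,b)},\sqrt N\}$, and $T^2\norm{\bx_a}^2\leq\frac12\sqrt N$.
\item $T^2\inner{\bx_a-\bx_b,\bx_a-\bx_u}\geq\frac16\sqrt{\min\{\delta(a,b),\delta(a,u)\}}$.
\item If $f:\Z_N\to\reals$ is $L$-Lipschitz with mean $\bar f$, then $f(\cdot)=\bar f+\inner{\btheta,\bx_{\cdot}}$ for some $\btheta\in V$ with $\norm{\btheta}\leq TN^{3/4}L$.
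\end{enumerate}
\end{lemma}

The first $t_0$ iterates oscillate along a unit vector $\be$ orthogonal to $V$. We extend $U$ by the identity on the orthogonal complement of $V$, so it fixes these iterates. Let $\rho_1=1$, $\rho_2=2$ and $\rho_t=1/(t-1)$ for $t\geq3$, and set
\[
\bw_t=(-1)^t\rho_t\be,\qquad h_t=2\rho_t-\tfrac32\rho_{t_0}\qquad(t\leq t_0).
\]

The remaining iterates go once around the cycle, in a zigzag which becomes narrower with time. Split the cycle into the arcs
\[
I_K=(0,N2^{-K}],\qquad I_k=(N2^{-k-1},N2^{-k}]\quad(0\leq k<K),
\]
and split each $I_k$ into consecutive blocks of length $2\cdot16^k$. This is possible because $n^8$ divides $N$. Go through the blocks from left to right. For the block $\{a_0+1,\ldots,a_0+2J\}$, and for $i=1,\ldots,J$ in turn, write down the pair $(a_0+J+i,\;a_0+i)$ $m$ times. This gives a list $a_{t_0+1},\ldots,a_T$ in which every element of $\Z_N$ appears exactly $m$ times. Put $a_{T+1}=a_{T-1}$, and for $t>t_0$ set
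\[
\bw_t=\bx_{a_t},\qquad h_t=f(a_t),\qquad\text{where}\quad f(a)=\frac{\psi(a/N)}{96T},\quad \psi(x)=\min\left\{n^2\Big(x-\frac1n\Big)_+,~\frac1x-1\right\}.
\]
The mean of $f$ is of order $\log(n)/T$, although its median is $\Ocal(1/T)$. Finally, let $\ell(\bw)=\bar f+\inner{\btheta,\bw}$, with $\btheta$ given by \lemref{lem:ring}.

\begin{proposition}\label{prop:example}
These points and values satisfy the conditions of \lemref{lem:fit}. For the resulting function $F$ and every $\bw\in\Wcal$,
\[
\frac1N\sum_{j=1}^NF(U^{-j}\bw)-F(\bw^*)~\geq~\frac{\log(n)-3}{96T}.
\]
\end{proposition}

The example fits in dimension $N$, and $N=n^8$ is allowed. \thmref{thm:main} follows by taking $n$ to be a small power of $\min\{d,T/B\}$.

\section{Attaining an $\Ocal(\log(d)/T)$ Rate with Peeled Averaging}\label{sec:upper}

We now show that \thmref{thm:main} has the right dependence on the dimension. The idea is to replace the missing time order by a geometric one, and then to use linearly increasing weights, as \cite{LSB} do with the true order. Ordering a sample by peeling off its outer layers is a classical device \cite{Barnett}. Convex hull layers are too large for our purpose, and we use the approximate barycentric spanners of Awerbuch and Kleinberg \cite{AK} instead.

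A \emph{spanner} of a finite family of nonzero vectors is a linearly independent subfamily, such that every vector in the family is a linear combination of it with coefficients in $[-2,2]$. By Cramer's rule, a basis of maximal volume is a spanner. A spanner can be found in polynomial time \cite{AK}.

Let $D=d+1$, and consider the $T$ vectors $(1,\bw_t)\in\reals^D$, counted with multiplicity. Remove a spanner of this family and call it layer $1$. Remove a spanner of what remains and call it layer $2$, and continue until nothing is left. We sort the vectors lexicographically beforehand, so that no choice depends on their original order. If $\bw_t$ falls in layer $j(t)$, the \emph{peeled average} is
\[
\hat{\bw}=\frac{\sum_{t=1}^T\omega_{j(t)}\bw_t}{\sum_{t=1}^T\omega_{j(t)}},\qquad\text{where}\quad\omega_j=\min\left\{1,\frac{2Dj}{T}\right\}.
\]

\begin{theorem}\label{thm:peel}
Suppose $F$ is $\lambda$-strongly convex and $\E[\norm{\hat{\bg}_t}^2]\leq G^2$. Then for all $d$ and $T$, the peeled average satisfies
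\[
\E[F(\hat{\bw})-F(\bw^*)]~\leq~\Big(8+4\log\big(\min\{40(d+1)^3,T\}\big)\Big)\frac{G^2}{\lambda T}.
\]
\end{theorem}

The theorem follows from a geometric inequality which does not involve SGD. Since its left side is symmetric, the inequality holds for every ordering of the points simultaneously.

\begin{proposition}\label{prop:peel}
For any points $\bw_1,\ldots,\bw_T\in\Wcal$ and any convex $f:\Wcal\to[0,\infty)$, the peeled average satisfies
\[
f(\hat{\bw})\leq\frac8T\sum_{t=1}^T\min\left\{1,\frac{40D^3t}{T}\right\}f(\bw_t).
\]
\end{proposition}

\begin{proof}[Proof Sketch]
Replace $f$ by an affine function $\ell$ which supports it at $\hat{\bw}$. Consider a point where $\ell$ is exceptionally large. If it lies in an outer layer, its weight is small. If it lies in a deep layer, then every earlier layer contains a point where $|\ell|$ is at least $1/2D$ times as large. Few of these values can be positive, so most are negative, and they cancel the contribution of the exceptional point.
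\end{proof}

Together with suffix averaging, this determines the minimax rate.

\begin{corollary}\label{cor:minimax}
For all $d\geq 1$ and $1\leq B\leq T$, the best worst-case expected error of a $B$-symmetric rule in dimension $d$ is
\[
\Theta\left(\log\left(2\min\left\{d,\frac TB\right\}\right)\frac{G^2}{\lambda T}\right).
\]
For symmetric rules, the same expression holds with $B=1$.
\end{corollary}

\section{Discussion}

The logarithm found in \cite{RSS} has two different explanations, depending on the dimension. In fixed dimension it is a defect of the mean, and a robust statistic removes it. In dimension $T^{\Omega(1)}$ it is the cost of ignoring the order of the iterates, and no robust statistic can substitute for a burn-in period.

Very little information about the order is needed to escape the lower bound. If one draws two iterates independently and uniformly and returns the later one, the expected error is at most $2G^2/\lambda T$, by \eqref{eq:weights} with $\gamma_t=t/T$. We also note that for randomized rules, \thmref{thm:main} is necessarily a statement about the expectation, since a single random iterate has error $\Ocal(1/T)$ with constant probability. For deterministic rules, it involves no randomness at all.

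Several questions remain. Our constants are far from matching, and we have treated only the step size $1/\lambda t$. For $d<T$, our oracle chooses among the subgradients at a point according to the time, and we do not know whether this is necessary. Finally, our examples are adversarial. It would be interesting to know whether the geometric median is optimal under additive isotropic Gaussian noise, which tends to keep the early iterates far from the later ones.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Some Technical Results}

The first lemma is the usual analysis of SGD, as in \cite{RSS,LSB}.

\begin{lemma}\label{lem:basic}
Let $\lambda=G=1$, $\epsilon_t=\E[F(\bw_t)-F(\bw^*)]$ and $A_t=(t-1)\E[\norm{\bw_t-\bw^*}^2]$. Then for all $t\geq1$,
\[
2\epsilon_t\leq A_t-A_{t+1}+\frac1t,\qquad A_t\leq1,\qquad\E[\norm{\bw_t-\bw^*}^2]\leq\frac2t.
\]
Moreover, $\sum_{t=\tau+1}^T\epsilon_t/t\leq1/\tau$ for every integer $\tau\geq1$, and for any $0\leq\gamma_1\leq\ldots\leq\gamma_T\leq1$,
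\begin{equation}\label{eq:weights}
2\sum_{t=1}^T\gamma_t\epsilon_t\leq1+\sum_{t=1}^T\frac{\gamma_t}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the past at round $t$, and let $\bu\in\Wcal$ be determined by this past. Projection does not increase the distance to $\bu$, and $\inner{\bg_t,\bw_t-\bu}\geq F(\bw_t)-F(\bu)+\frac12\norm{\bw_t-\bu}^2$. Expanding the square gives
\begin{equation}\label{eq:step}
t\,\E_t[\norm{\bw_{t+1}-\bu}^2]\leq(t-1)\norm{\bw_t-\bu}^2-2\big(F(\bw_t)-F(\bu)\big)+\frac1t\E_t[\norm{\hat{\bg}_t}^2].
\end{equation}
The choice $\bu=\bw^*$ gives the first claim. Since $2\epsilon_t\geq\E[\norm{\bw_t-\bw^*}^2]\geq A_t/t$, we get $A_{t+1}\leq(1-1/t)A_t+1/t$, and so $A_t\leq1$ by induction from $A_1=0$. This gives the third claim for $t\geq2$, and for $t=1$ it follows from $2\epsilon_1\leq1$. The last two claims follow from the first by summation by parts, using $0\leq A_t\leq1$ and $\sum_{t>\tau}t^{-2}\leq1/\tau$.
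\end{proof}

The second lemma says that the iterates can follow any sufficiently slow path. As in \cite{HLPR}, every step uses a new coordinate.

\begin{lemma}\label{lem:path}
Let $R=1/(4\sqrt T)$, and let $\btheta\in\reals^k$ be a unit vector. Let $\bp_1,\ldots,\bp_T\in\reals^k$ and $\bp_{T+1}=\bp_T$ satisfy $\bp_1=\bp_2=\bzero$ and, for all $t\leq T$,
\[
\norm{\bp_t}\leq R,\qquad\norm{\bp_{t+1}-\bp_t}\leq\min\left\{\frac1t,\frac{\sqrt T}{2t^2}\right\},\qquad0\leq\inner{\btheta,\bp_t}\leq\frac1{8t}.
\]
Let $\be_2,\ldots,\be_{T+1}$ be the additional coordinate vectors of $\reals^{k+T}$. Then there is a noiseless problem with $\lambda=1$ and $G=12$, whose iterates are $\bw_1=\bzero$ and $\bw_t=\bp_t+\be_t/t$ for $t\geq2$, and for which $F(\bw)-F(\bw^*)\geq\inner{\btheta,\bw}$ on $\Wcal$.
\end{lemma}

\begin{proof}
We apply \lemref{lem:fit} with $\ell(\bw)=\inner{\btheta,\bw}$ and $h_t=\ell(\bw_t)\geq0$. We have $\norm{\bw_t}\leq1$ and $\norm{\bv_t}\leq3+R$. For $t=1$, the left side of \eqref{eq:fit} is $\inner{\be_2,\bw_s}/2\geq0=h_1$. For $t\geq2$ and $s\neq t$, the additional coordinates contribute at least $(t-1)/t^2\geq1/2t$, so
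\[
\inner{\bv_t,\bw_t-\bw_s}\geq\frac1{2t}-2R\big(R+t\norm{\bp_{t+1}-\bp_t}\big)\geq\frac1{2t}-\frac1{8T}-\frac1{4t}\geq\frac1{8t}\geq h_t.
\]
Finally, $F\geq\ell$ and $F(\bw^*)\leq F(\bw_1)=0$.
\end{proof}

Note that a step of length at most $2R/T$ satisfies the speed condition at every $t\leq T$.

\subsection{Proof of \lemref{lem:fit}}

By \eqref{eq:fit}, $h_t+\inner{\bv_t,\bw_s-\bw_t}\leq h_s$ for all $t$, with equality for $t=s$. Also $\ell(\bw_s)\leq h_s$. Hence $F(\bw_s)=\frac12\norm{\bw_s}^2+h_s$, and $\bw_s+\bv_s$ is a subgradient at $\bw_s$. By the definition of $\bv_s$, we have $\bw_s-(\bw_s+\bv_s)/s=\bw_{s+1}$, and this point lies in $\Wcal$. The function $F$ is $1$-strongly convex. On $\Wcal$ we have $\norm{\bw}\leq7$, so its subgradients there have norm at most $12$.

\subsection{Proof of \thmref{thm:geo}}

Write $\bmed$ for the geometric median, and $\Phi(\bw)=\sum_{t=1}^T\norm{\bw-\bw_t}$. Since the directional derivatives of $\Phi$ at $\bmed$ are nonnegative, every unit vector $\be$ satisfies
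\begin{equation}\label{eq:balance}
\sum_{t=1}^T\frac{\inner{\be,\bmed-\bw_t}}{\norm{\bmed-\bw_t}}\geq0,
\end{equation}
where a term with $\bw_t=\bmed$ is read as $1$. Every term is at most $1$.

\paragraph{Upper bound.} Let $\lambda=G=1$ and $F(\bw^*)=0$. Strong convexity and the Lipschitz condition give $F\leq2$ on $\Wcal$, so we may assume that $T$ is large. Let $\Delta=T^{-3/4}$ and $\tau=\lceil1/\Delta\rceil\leq T/4$, and define
\[
Y=\Phi(\bw^*),\qquad Z=\sum_{t=\tau+1}^T(F(\bw_t)-\Delta)_+.
\]
By \lemref{lem:basic}, $\E[Y]\leq3\sqrt T$. To bound $\E[Z]$ we track the distance to a sublevel set, as is done on the line in \cite{BCCP}. Let $S=\{\bw\in\Wcal:F(\bw)\leq\Delta\}$, let $r_t$ be the distance from $\bw_t$ to $S$, and let $\pi_t=\Pr(\bw_t\notin S)\leq\epsilon_t/\Delta$. If $\bw_t\notin S$, we apply \eqref{eq:step} with $\bu=\Pi_S(\bw_t)$. If $\bw_t\in S$, then $r_{t+1}\leq1/t$, and $r_{t+1}=0$ unless $\bw_{t+1}\notin S$. The two cases together give
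\[
2\E[(F(\bw_t)-\Delta)_+]\leq(t-1)\E[r_t^2]-t\,\E[r_{t+1}^2]+\frac{\pi_t+\pi_{t+1}}t.
\]
Summing, and using $r_t\leq\norm{\bw_t-\bw^*}$ and \lemref{lem:basic}, we get
\[
2\E[Z]\leq A_{\tau+1}+\frac1T+\frac3\Delta\sum_{t=\tau+1}^T\frac{\epsilon_t}t\leq5.
\]

Let $M=F(\bmed)$, and suppose that $M\geq4\Delta$. Let $C=\{\bw\in\Wcal:F(\bw)\leq M/2\}$. The number $k$ of iterates outside $C$ satisfies $k\leq\tau+4Z/M$. If $k>T/2$, this gives $M\leq16Z/T$. Otherwise, let $\be$ be the unit vector from $\bmed$ towards $\Pi_C(\bmed)$. Since $F$ is $1$-Lipschitz, $\inner{\be,\bw-\bmed}\geq\norm{\Pi_C(\bmed)-\bmed}\geq M/2$ for all $\bw\in C$. By \eqref{eq:balance}, the Cauchy--Schwarz inequality and $\Phi(\bmed)\leq Y$,
\[
\tau+\frac{4Z}M~\geq~k~\geq~\frac M2\sum_{t:\bw_t\in C}\frac1{\norm{\bw_t-\bmed}}~\geq~\frac M2\cdot\frac{(T/2)^2}{Y}.
\]
Hence $M\leq16Y\tau/T^2$ or $M^2\leq64YZ/T^2$. In all cases,
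\[
M\leq4\Delta+\frac{16Z}T+\frac{16Y\tau}{T^2}+\frac{8\sqrt{YZ}}T.
\]
Since $\E[\sqrt{YZ}]\leq\sqrt{\E[Y]\E[Z]}$, each term has expectation $\Ocal(T^{-3/4})$.

\paragraph{Lower bound.} We use \lemref{lem:path} with $k=3$ and $\btheta=(1,0,0)$. Let
\[
\tau=2\lceil T^{3/4}\rceil,\qquad L=\lceil2\sqrt T\rceil,\qquad H=\frac1{16\tau},\qquad\rho=\frac R8=\frac1{32\sqrt T}.
\]
Set $\bp_t=(H,0,0)$ for $3\leq t\leq\tau$. Then move in $L$ equal steps to $\bp_{\tau+L}=(0,\rho,0)$. Let $\bp_{\tau+L},\ldots,\bp_T$ be the consecutive vertices of a regular polygon with center $\bzero$ and radius $\rho$, in the plane orthogonal to $\btheta$.

The $L$ steps have length $(1+o(1))/64T$, and the permitted length for $t\leq2\tau$ is at least $(1-o(1))/32T$. The sides of the polygon are at most $4\pi\rho/T\leq2R/T$. The first coordinate is at most $H$, and vanishes for $t>2\tau$. So the lemma applies for large $T$.

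We first locate $\bmed$, by bounding from below the terms $\norm{\bw_t-\bmed}-\norm{\bw_t}$ of $\Phi(\bmed)-\Phi(\bzero)\leq0$.
\begin{itemize}
\item The term $t=1$ is nonnegative. For $2\leq t\leq\tau/2$, the term is at least $-\inner{\be_t,\bmed}-H$. These terms sum to at least $-\sqrt\tau\norm{\bmed}-1$.
\item For $\tau/2<t\leq\tau$ we have $\norm{\bw_t}\leq3/\tau$, so the term is at least $\norm{\bmed}-6/\tau$.
\item For $\tau<t<\tau+L$, the term is at least $-\norm{\bmed}$.
\item For $t\geq\tau+L$, the term is at least $-\inner{\bw_t/\norm{\bw_t},\bmed}$. The vector $\bw_t/\norm{\bw_t}$ is within $2/(t\rho)$ of $\bp_t/\rho$, and these $\bp_t$ sum to $\bzero$. So these terms sum to at least $-\Ocal(\sqrt T\log T)\norm{\bmed}$.
\end{itemize}
Thus $(\tau/2-\Ocal(\sqrt T\log T))\norm{\bmed}\leq4$, and $\norm{\bmed}\leq9/\tau$ for large $T$.

Let $x=\inner{\btheta,\bmed}$, which is nonnegative because $\bmed$ lies in the convex hull of the iterates. The error is at least $x$, so we are done if $x>H/2$. Otherwise, apply \eqref{eq:balance} with $\be=\btheta$. The terms with $3\leq t\leq\tau$ are negative, and those with $\tau/2<t\leq\tau$ are at most $-(H/2)/(12/\tau)=-1/384$. For $t\geq\tau+L$ we have $\norm{\bw_t-\bmed}\geq\rho/2$, so the term is at most $2x/\rho$. There are $L+1$ other terms. Therefore
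\[
\frac{\tau}{768}\leq L+1+64\,T^{3/2}x,
\]
which gives $x=\Omega(T^{-3/4})$.

\subsection{Proof of \thmref{thm:coord}}

Let $\bmed$ be a coordinate-wise median. In each coordinate, at least $T/2$ iterates are at least as far from $\bw^*$ as $\bmed$ is, and at least $T/4$ of them have $t>T/4$. Hence $\norm{\bmed-\bw^*}^2\leq\frac4T\sum_{t>T/4}\norm{\bw_t-\bw^*}^2$. For $\lambda=G=1$, this has expectation at most $32/T$ by \lemref{lem:basic}. Projection does not increase the distance to $\bw^*$, so the Lipschitz condition gives the upper bound.

For the lower bound, we use \lemref{lem:path} with $k=4$ and $\btheta=(1,1,1,1)/2$. Let $q=\lfloor(T-2)/6\rfloor$. Starting from $\bp_2=\bzero$, the path takes $q$ steps equal to $\frac RT(1,-1,0,0)$ and then retraces them. It does the same with $\frac RT(1,0,-1,0)$ and $\frac RT(1,0,0,-1)$, and then stays at $\bzero$. The path is orthogonal to $\btheta$, and the conditions of the lemma hold.

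For large $T$, every coordinate except the first vanishes on more than half of the iterates, so its median is $0$. The first coordinate is at least $qR/3T$ on at least $4q-3>T/2$ iterates. Hence $\bmed\in\Wcal$ and $\inner{\btheta,\bmed}\geq qR/6T=\Omega(1/\sqrt T)$.

\subsection{Proof of \lemref{lem:ring}}

Let $\by_a\in\reals^N$ be the indicator vector of $\{1,\ldots,a\}$, minus $a/N$ in every coordinate. Then
\[
\phi(a,b):=\norm{\by_a-\by_b}^2=\delta(a,b)\left(1-\frac{\delta(a,b)}N\right).
\]
Thus $\delta/2\leq\phi\leq\min\{\delta,N/4\}$. Also, $\phi$ satisfies the triangle inequality, being a concave increasing function of $\delta\in[0,N/2]$ which vanishes at $0$.

Schoenberg's theorem \cite{Schoenberg} states that for $0<\gamma<1$, Euclidean space with the metric $\norm{\by-\by'}^\gamma$ embeds isometrically in Hilbert space. With $\gamma=1/2$, it gives vectors $\bz_a$ such that $\norm{\bz_a-\bz_b}^2=\sqrt{\phi(a,b)}$. Let $\bx_a$ be the vectors $\frac1T(\bz_a,N^{-1/4}\by_a)$, translated so that they sum to $\bzero$. Then
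\[
T^2\norm{\bx_a-\bx_b}^2=\sqrt{\phi(a,b)}+\frac{\phi(a,b)}{\sqrt N}\leq\frac32\sqrt{\phi(a,b)}.
\]
The Gram matrix of centered vectors is determined by their distances. It is therefore invariant under the cyclic shift, which gives the map $U$. In particular all the norms are equal, and $\norm{\bx_a}^2$ is half the mean of $\norm{\bx_a-\bx_b}^2$ over $b$. This proves item 1.

For item 2, let $P\geq Q$ be the larger and the smaller of $\phi(a,b)$ and $\phi(a,u)$. Since $\phi(b,u)\leq P+Q$ and $\sqrt{P+Q}\leq\sqrt P+\frac12\sqrt Q$,
\begin{align*}
2T^2\inner{\bx_a-\bx_b,\bx_a-\bx_u}&=T^2\left(\norm{\bx_a-\bx_b}^2+\norm{\bx_a-\bx_u}^2-\norm{\bx_b-\bx_u}^2\right)\\
&\geq\sqrt P+\sqrt Q-\sqrt{P+Q}~\geq~\tfrac12\sqrt Q.
\end{align*}
The claim follows from $\phi\geq\delta/2$ and $4\sqrt2\leq6$.

For item 3, define $\bq\in\reals^N$ by $q_j=f(j)-f(j-1)$. Its coordinates sum to $0$, so $\inner{\bq,\by_a}=f(a)-f(N)$. Let $\btheta$ be the projection of $(\bzero,TN^{1/4}\bq)$ on $V$. Then $f(a)-\inner{\btheta,\bx_a}$ is constant in $a$, and averaging shows that it equals $\bar f$. Finally, $\norm{\bq}\leq\sqrt NL$.

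\subsection{Proof of \propref{prop:example}}

By \eqref{eq:params}, $mN\geq T/2$ and $t_0\leq T/n$. Write $r=\norm{\bx_a}$ and $\rho=\rho_{t_0}$. By \lemref{lem:ring} and \eqref{eq:params}, $t_0^2r^2\leq1/8$.

\paragraph{The values.} The function $\psi$ is $n^2$-Lipschitz, takes values in $[0,n]$, and vanishes on $(0,1/n]$ and at $1$. So $f$ is $n^2/(96TN)$-Lipschitz on the cycle, and $\norm{\btheta}\leq n^2/(96N^{1/4})\leq1$. All the $h_t$ are nonnegative. For $t>t_0$ we have $h_t=\ell(\bw_t)$. For $t\leq t_0$,
\begin{equation}\label{eq:axis}
h_t\geq\frac\rho2\geq\frac n{2T}\geq\bar f=\ell(\bw_t).
\end{equation}

\paragraph{Steps on the cycle.} Let $t_0<t\leq T$, $a=a_t$ and $b=a_{t+1}$. Suppose $a\in I_k$, and let $J=16^k$. Inside a block, consecutive entries of the list differ by $J$ or $J+1$. The move to the next block, whose length is $2J'\leq2J$, changes the entry by $J+J'+1$. As $3J\leq N/2$, we get
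\[
J\leq\delta(a,b)\leq3J.
\]
The arcs are visited from left to right, so $t\leq t_0+mN2^{-k}\leq2^{1-k}T$. If $k<K$, then also $t\geq mN2^{-k-1}\geq2^{-k-2}T$.

We have $\bv_t=t(\bx_a-\bx_b)-\bx_a$. Item 1 of \lemref{lem:ring} gives $\norm{\bx_a-\bx_b}\leq2^{k+1}/T$, so $\norm{\bv_t}\leq4+r\leq5$. Now let $u\neq a$. Since the norms are equal,
\[
\inner{\bx_a,\bx_a-\bx_u}=\frac12\norm{\bx_a-\bx_u}^2\leq\frac{\sqrt N}{2T^2}\leq\frac t{12T^2}.
\]
Combining this with item 2, we obtain
\begin{equation}\label{eq:acute}
\inner{\bv_t,\bx_a-\bx_u}\geq\frac t{12T^2}\sqrt{\min\{J,\delta(a,u)\}}.
\end{equation}
We claim that the right side is at least $f(a)-f(u)$. There are three cases.
\begin{itemize}
\item If $k=K$, then $f(a)=0$.
\item If $k<K$ and $\delta(a,u)\geq J$, the right side is at least $2^{-k-2}4^k/12T=2^k/48T$. This is at least $f(a)$, since $\psi(a/N)\leq N/a\leq2^{k+1}$.
\item If $k<K$ and $\delta(a,u)<J$, the right side is at least $2^{-k-2}/12T\geq1/(24nT)$. On the other hand, $f(a)-f(u)\leq n^2J/(96TN)\leq1/(96n^2T)$, since $J\leq n^4$ and $N\geq n^8$.
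\end{itemize}
So $\inner{\bv_t,\bx_a-\bx_u}\geq f(a)-f(u)$ for all $u$, including $u=a$. This is \eqref{eq:fit} for $s>t_0$. Averaging over $u$ gives $\inner{\bv_t,\bw_t}\geq h_t-\bar f$. For $s\leq t_0$, the point $\bw_s$ is orthogonal to $\bv_t$, so \eqref{eq:fit} follows from \eqref{eq:axis}.

\paragraph{Steps on the axis.} For $t<t_0$ we have $\bv_t=(-1)^t\beta_t\be$, where $\beta_t=(t-1)\rho_t+t\rho_{t+1}$. Thus $\beta_2=3$, and $\beta_t=2$ otherwise. For $s\leq t_0$,
\[
\inner{\bv_t,\bw_t-\bw_s}\geq\beta_t(\rho_t-\rho_s)\geq2(\rho_t-\rho_s)=h_t-h_s,
\]
where for $t=2$ we used $\rho_2\geq\rho_s$. For $s>t_0$, the inner product equals $\beta_t\rho_t\geq h_t$.

For $t=t_0$ we have $\bv_t=(-1)^{t_0}\be-t_0\bw_{t_0+1}$, whose norm is at most $1+t_0r\leq2$. For $s\leq t_0$, the inner product is at least $\rho-\rho_s\geq2(\rho-\rho_s)=h_t-h_s$, because $\rho\leq\rho_s$. For $s>t_0$, it is at least $\rho-t_0r^2\geq\rho/2=h_t$. All the points have norm at most $2$, so the conditions of \lemref{lem:fit} hold.

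\paragraph{The error.} The map $\sum_{j=1}^NU^j$ sends every $\bx_a$ to $\bzero$, and hence sends $\btheta\in V$ to $\bzero$. Since $F\geq\ell$,
\[
\frac1N\sum_{j=1}^NF(U^{-j}\bw)\geq\bar f+\frac1N\sum_{j=1}^N\inner{U^j\btheta,\bw}=\bar f.
\]
On $[2/n,1]$ we have $\psi(x)=1/x-1$. Therefore
\[
96T\bar f\geq\int_0^1\psi(x)dx-\frac{n^2}N\geq\log(n/2)-1-\frac1{64}.
\]
On the other hand, $\bx_N$ is one of the iterates and $f(N)=0$. Using $N\geq256$, we get
\[
F(\bw^*)\leq F(\bx_N)=\frac{r^2}2\leq\frac{\sqrt N}{4T^2}\leq\frac{t_0}{24T^2}\leq\frac1{192T}.
\]
The proposition follows, since $\log2+1+\frac1{64}+\frac12<3$.

\subsection{Proof of \thmref{thm:main}}

Let $Q=\min\{d,T/B\}$ and $K=\lfloor\log_2(Q)/16\rfloor$.

Suppose first that $K\geq10$. Take $N=n^8$, so that $N^2\leq Q$. Let $t_0$ be the smallest integer which is at least $\max\{B,N\}$ and congruent to $T$ modulo $N$. Then
\[
6\sqrt N\leq N\leq t_0\leq B+2N\leq\frac{3T}N\leq\frac T{2N^{1/4}},
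\]
so \eqref{eq:params} holds. The example fits in $\reals^d$, since $N\leq d$.

Consider the $N$ functions $F_j(\bw)=F(U^{-j}\bw)$, with the subgradients rotated accordingly. As $U$ fixes $\bw_1$, these problems have the same initial point, the same domain and the same minimal value. The iterates on $F_j$ are $U^j\bw_t$. The first $t_0\geq B$ of them do not depend on $j$, and the others consist of $m$ copies of each $\bx_a$. The output of a $B$-symmetric rule thus has the same distribution for every $j$. By \propref{prop:example}, its expected error on some $F_j$ is at least $(\log(n)-3)/96T=\Omega(\log(2Q)/T)$.

If $K<10$, then $Q$ is bounded, and an $\Omega(1/T)$ bound suffices. Let $\be$ be a unit vector. For $x\in\{0,1/T\}$, consider $F_x(\bw)=\frac12\norm{\bw}^2+|\inner{\be,\bw}-x|$ on the ball of radius $5$ around $\bw_1=\bzero$. Let the oracle return $-\be$ at $\bzero$. On both functions, the iterates are $\bw_t=\bzero$ for odd $t$ and $\bw_t=\be/(t-1)$ for even $t$. The two functions sum to at least $1/T$ everywhere, and their minimal values sum to at most $1/2T^2$. So any rule has expected error at least $1/4T$ on one of them.

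For the last claim of the theorem, let $B=1$ and $d\geq T$, so that $n^8\leq\sqrt T$. Choose an integer $t_0\in[6\sqrt T,7\sqrt T]$ such that $n^8$ divides $N=T-t_0$, and take $m=1$. For large $T$, \eqref{eq:params} holds and the same argument applies. Now $\bw_1,\ldots,\bw_T$ are distinct, so the subgradient returned can be defined as a function of the query point alone.

\subsection{Proof of \propref{prop:peel}}

Each layer has at most $D$ points, so at most $T/2$ points have weight less than $1$. The total weight $W$ is therefore at least $T/2$. All weights are positive, so $\hat{\bw}$ is in the relative interior of the convex hull of the points. Hence there is an affine function $\ell$ with $\ell(\hat{\bw})=f(\hat{\bw})$ and $\ell(\bw_t)\leq f(\bw_t)$ for all $t$.

For $y>0$, let $\nu(y)$ be the number of points with $\ell(\bw_t)>y$, and let $P(y)$ be their total weight. Let $Q(y)$ be the total weight of the points with $\ell(\bw_t)<-y$. Writing $y'=y/2D$, we have
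\begin{equation}\label{eq:cake}
Wf(\hat{\bw})=\int_0^\infty\big(P(y)-Q(y)\big)dy=\int_0^\infty\left(P(y)-\frac{Q(y')}{2D}\right)dy.
\end{equation}

Fix $y$ with $\nu(y)>0$, and let $j$ be the last layer containing a point with $\ell>y$. Then $P(y)\leq\omega_j\nu(y)$. Since $\ell(\bw)$ is a linear function of $(1,\bw)$, the spanner property implies that every layer $i\leq j$ contains a point with $|\ell|>y'$. There are at least $j/2$ layers with $j/2\leq i\leq j$, and they have $\omega_i\geq\omega_j/2$. At most $\nu(y')$ of them contain a point with $\ell>y'$. Therefore
\[
Q(y')\geq\frac{\omega_j}2\left(\frac j2-\nu(y')\right).
\]
If $j\geq10D\nu(y')$, this gives $Q(y')\geq2D\omega_j\nu(y)$, and the last integrand in \eqref{eq:cake} is at most $0$. Otherwise,
\[
P(y)\leq\nu(y)\min\left\{1,\frac{20D^2\nu(y')}T\right\}.
\]
Let $\gamma_t=\min\{1,40D^3t/T\}$ and $\chi(k)=k\gamma_k$. The right side above is at most $\chi(\nu(y))$ if $\nu(y')\leq2D\nu(y)$, and at most $\chi(\nu(y'))/2D$ otherwise. Integrating the sum of these two bounds gives
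\[
Wf(\hat{\bw})\leq2\int_0^\infty\chi(\nu(y))\,dy.
\]
The sequence $\gamma_t$ is nondecreasing, and $\gamma_i\geq(i/k)\gamma_k$ for $i\leq k$. So any set $I$ of $k$ indices satisfies $\sum_{t\in I}\gamma_t\geq\sum_{i=1}^k\gamma_i\geq\chi(k)/2$. Applying this to $I=\{t:\ell(\bw_t)>y\}$, we conclude that
\[
Wf(\hat{\bw})\leq4\sum_{t=1}^T\gamma_t\,(\ell(\bw_t))_+\leq4\sum_{t=1}^T\gamma_tf(\bw_t).
\]

\subsection{Proof of \thmref{thm:peel} and Corollary~\ref{cor:minimax}}

Let $\lambda=G=1$, $\kappa=40D^3$ and $\gamma_t=\min\{1,\kappa t/T\}$. Applying \propref{prop:peel} to $F-F(\bw^*)$, and then \eqref{eq:weights}, we get
\[
\E[F(\hat{\bw})-F(\bw^*)]\leq\frac4T\left(1+\sum_{t=1}^T\min\left\{\frac\kappa T,\frac1t\right\}\right).
\]
The sum is at most $\int_0^T\min\{\kappa/T,1/x\}dx=1+\log\kappa$, and also at most $1+\log T$. This proves the theorem.

The lower bound in the corollary is \thmref{thm:main}. For the upper bound, the peeled average is symmetric and has error $\Ocal(\log(2\min\{d,T\})/T)$. The average of the iterates with $t>B'=\min\{B,\lfloor T/2\rfloor\}$ is $B$-symmetric. By convexity and \eqref{eq:weights}, its error is at most $\frac1T\big(1+\sum_{t=B'+1}^T1/t\big)=\Ocal(\log(2T/B)/T)$. Using whichever of the two rules has the smaller bound completes the proof.

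\end{document}
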